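# Outcome-Only Offline Policy Learning at Every Sample Size: Minimax Rates and the Price of Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax regret of tabular offline reinforcement learning when each episode carries one noisy total reward. Let $H$ be the horizon, $d=HSA$ the reward dimension, $\sigma$ the noise level, and $C\ge2$ a bound on the outcome coverage coefficient of an optimal policy. For every sample size $n$, the rate is

$$\min\Big\{H,\ \Big(\min\{\sigma\sqrt d,\ (\sigma^2nHd)^{1/4}\}+H^{\nu}\sqrt d\Big)\sqrt{C/n}\Big\}.$$

With known dynamics, $\nu=1/2$. With unknown dynamics, $\nu=1$ for Markov loggers and $\nu=3/2$ for history-dependent loggers. The previous characterization required known dynamics, an even horizon, $d\ge\log n$, and two non-clipping conditions. Its formula fails in part of the remaining range, where an $n^{-1/4}$ regime appears. For general loggers, one second-order cone program attains the rate, and we also determine the optimal dependence on the failure probability.

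## 1 Introduction

A log with outcome-only feedback consists of trajectories $\tau_i$ and scores

$$Y_i=\langle\phi(\tau_i),r\rangle+\xi_i,$$

where $\phi(\tau)$ marks the visited stage–state–action triples and $r\in[0,1]^d$ is unknown. Anonymous (2027) measures the quality of such a log by a coefficient $\mathcal C_{\rm out}$ built from the second moment of $\phi$. Theorem 5.1 of that paper gives the minimax rate $\Theta(\max\{\sigma,\sqrt H\}\sqrt{dC/n})$ for known dynamics, even $H$, and a window of sample sizes.

That paper leaves open the case $d<\log n$, high-probability control without splitting the data, and burn-in-free learning with unknown dynamics. We settle all three and remove the parity and non-clipping restrictions.

**Contributions.**

- **The complete known-dynamics rate.** The bounds match for every $n$, $\sigma$ and $H\ge2$, with no logarithmic gap (Theorem 5.1).
- **Two rates for unknown dynamics.** Estimating transitions multiplies the noise-free term by $\sqrt H$ under Markov logging and by $H$ under general logging. Both factors are sharp (Theorems 4.2 and 5.1).
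- **Efficient learning at optimal confidence.** A convex program over approximate occupancies and episode weights is optimal for general loggers, in expectation and in probability (Theorem 4.1).
- **An exact formula for Markov loggers.** We express $\mathcal C_{\rm out}$ as a martingale energy, which explains the difference between the two unknown-dynamics rates (Proposition 3.1).

**Relation to prior work.** The model, the coefficient, and the representation of a target occupancy by a trajectory score are taken from Anonymous (2027). Jia et al. (2025) and Yuan et al. (2025) prove change-of-trajectory-measure inequalities for Markov policies; Proposition 3.1 identifies the best constant. Ren and Xie (2026) study outcome supervision, and Li et al. (2024) study per-step rewards. Both use Markov logging and the maximal occupancy ratio $C_{\rm std}$, which can be arbitrarily large when $\mathcal C_{\rm out}\le2$. Xi and Xie (2026) prove a horizon separation caused by function approximation. Jajoo (2026) shows that logging memory obstructs evaluation under partial observability. Our separation holds in fully observed MDPs with three states.

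Table 1: Closest results with outcome feedback.

| Work | dynamics | logger | result |
|---|---|---|---|
| Ren and Xie (2026) | unknown | Markov | $H^2\sqrt{C_{\rm std}/n}$, up to logarithms and class complexity |
| Anonymous (2027), Thm. 5.1 | known | general | minimax rate in a restricted range |
| Anonymous (2027), Cor. M.5 | unknown | general | upper bound requiring $C_{\rm std}$ and a spectral burn-in |
| This paper | both | both | minimax rate in $\mathcal C_{\rm out}$ for every $n$ |

## 2 Outcome-Only Model and Coverage

The MDP has $S$ states, $A$ actions, horizon $H$, initial law $\rho$, and kernels $P_1,\dots,P_{H-1}$. Put $m=SA$ and $d=Hm$. The data are $n$ independent episodes from a logger $\mu$, which may use the within-episode history and is not given to the learner. Given the trajectory, the noise is centered and $\sigma$-subgaussian. The matrix $\Phi$ has rows $\phi(\tau_i)^\top$.

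Target and output policies are Markov. A policy has occupancy $d^\pi=\mathbb E_\pi\phi$ and value $V^\pi=\langle d^\pi,r\rangle$, and $\mathrm{SubOpt}(\pi)=\max_{\pi'}V^{\pi'}-V^\pi$.

Call $g$ a *score* for $\pi$ if $\mathbb E_\mu[g\phi]=d^\pi$, and define

$$\mathcal C_{\rm out}(\pi;\mu)=\inf\{\mathbb E_\mu g^2:\ g\text{ is a score for }\pi\}\in[1,\infty].$$

Orthogonal projection onto the linear functions of $\phi$ preserves scores. Hence a score linear in $\phi$ attains the infimum, and auxiliary randomness in $g$ does not change it. When finite, the coefficient equals $d^{\pi\top}(\mathbb E_\mu\phi\phi^\top)^\dagger d^\pi$. Let $\mathcal C^\star_{\rm out}$ be its minimum over optimal policies.

The symbols $\lesssim$ and $\asymp$ hide universal constants only. We take $0<\delta\le1/20$ and write

$$t=\log(1/\delta),\qquad \gamma=\min\{\sigma\sqrt d,\ (\sigma^2nHd)^{1/4}\}.$$

## 3 Transition Coverage and Logging Memory

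A score can exist only if $d^\pi\ll d^\mu$. In that case, define along a logged trajectory

$$w_h=\frac{d_h^\pi(s_h,a_h)}{d_h^\mu(s_h,a_h)},\qquad \bar w_h=\frac{d_h^\pi(s_h)}{d_h^\mu(s_h)},\qquad \bar{\mathcal C}(\pi;\mu)=1+\sum_{h=1}^H\mathbb E_\mu(w_h-\bar w_h)^2 .$$

**Proposition 3.1** (Exact coverage for Markov loggers). *Let $d^\pi\ll d^\mu$. If $\mu$ is Markov, then $\mathcal C_{\rm out}=\bar{\mathcal C}$. For every logger, $\bar{\mathcal C}-1\le H(\mathcal C_{\rm out}-1)$.*

*Proof.* For Markov $\mu$, the variable $w_h-\bar w_h$ is centered given the history through $s_h$. Thus $g=1+\sum_h(w_h-\bar w_h)$ has second moment $\bar{\mathcal C}$. It is also linear in $\phi$.

Given $v\in\mathbb R^d$, let $Q_h,V_h$ be the value functions of $\mu$ for reward $v$. Then

$$\mathbb E_\mu[(w_h-\bar w_h)\langle\phi,v\rangle]=\mathbb E_\mu[(w_h-\bar w_h)Q_h]=\mathbb E_\pi[Q_h-V_h].$$

The sum over $h$ telescopes to $\langle d^\pi-d^\mu,v\rangle$, so $g$ is a score.

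For any logger and any score, $w_h=\mathbb E_\mu[g\mid s_h,a_h]$. Therefore $\mathbb E(w_h-\bar w_h)^2=\mathbb Ew_h^2-\mathbb E\bar w_h^2\le\mathcal C_{\rm out}-1$. ∎

Theorem 4.2 controls reward error by $\mathcal C_{\rm out}$ and transition error by $\bar{\mathcal C}$. A logger with memory can concentrate many rare decisions in the same episodes. This can lower the first coefficient by a factor of order $H$ while leaving the second unchanged.

## 4 Pessimism without Burn-in or Sample Splitting

Let $\hat r$ minimize $\|Y-\Phi u\|_2$ over $u\in[0,1]^d$. Let $\mathcal X$ consist of all sequences $x=(x_1,\dots,x_H)$ of state–action distributions. Write $\bar x_h$ for the state marginal and $\pi_x$ for the policy $x_h(s,a)/\bar x_h(s)$, chosen arbitrarily where $\bar x_h(s)=0$. The flow violation of $x$ is

$$F(x)=\|\bar x_1-\rho\|_1+\sum_{h<H}\|\bar x_{h+1}-P_h^\top x_h\|_1 .$$

With known dynamics, set $\hat F=F$ and $\kappa=1$. Otherwise set $\kappa=2H+1$, and form $\hat F$ from the empirical $\hat\rho$ and $\hat P$, using arbitrary distributions at unvisited pairs.

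**Algorithm 1 (weighted flow pessimism).** Return $\hat\pi=\pi_{\hat x}$, where $(\hat x,\hat\omega)$ maximizes

$$\langle x,\hat r\rangle-H\hat F(x)-\kappa\|x-\Phi^\top\omega\|_1-\mathrm{pen}(\|\omega\|_2)\quad\text{over }\mathcal X\times\mathbb R^n. \tag{1}$$

For either penalty below, (1) is a second-order cone program of polynomial size.

**Theorem 4.1** (Efficient learning under any logger). *Fix $\pi$ with $\mathcal C_{\rm out}(\pi;\mu)\le C$, and put $\Gamma_p=\gamma+\sigma\sqrt p+\kappa H\sqrt{m+p}$.*

*(a) If $\mathrm{pen}(y)=\Gamma_2\sqrt{n/C}\,y^2$, then $\mathbb E[V^\pi-V^{\hat\pi}]\lesssim\Gamma_2\sqrt{C/n}$.*

*(b) If $\mathrm{pen}(y)=K_0\Gamma_t\,y$ for a suitable universal constant $K_0$, then $V^\pi-V^{\hat\pi}\lesssim\Gamma_t\sqrt{C/n}$ with probability at least $1-\delta$. This version does not use $C$.*

*Proof idea.* A truncated score gives weights $\omega$ of small norm with $\Phi^\top\omega\approx d^\pi$. The same weights certify the reward estimate and every transition estimate. Appendix A has the proof.

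The weights resemble approximate balancing weights (Athey et al., 2018), and relaxed flow constraints appear in Ozdaglar et al. (2023).

The second algorithm also exploits variance. Treat $\rho$ as a kernel $P_0$ from a fixed dummy pair $(s_0,a_0)$. For candidate dynamics $P'=(P'_0,\dots,P'_{H-1})$, set

$$D(P')=\sum_{h=0}^{H-1}\sup_f\frac1n\sum_{i=1}^n(f-f^2)(s_{ih},a_{ih},s_{i,h+1}).$$

The $h$-th supremum is over $f(s,a,s')=\lambda(s,a)\,[U(s')-P_h'U(s,a)]$ with $|\lambda|\le1$ and $0\le U\le1$.

**Algorithm 2 (variance-sensitive pessimism).** Given $C,\bar C\ge1$, put $B=\sqrt{n\bar C/d}$ and $\beta=\sqrt{C/n}\,/(\gamma+\sigma+1)$. Return a maximizer $\hat\pi$ of

$$J(\pi')=\min_{P',\ r'\in[0,1]^d}\Big\{V^{\pi'}(P',r')+16HB\,D(P')+\beta\|\Phi(r'-\hat r)\|_2^2\Big\}.$$

This follows the regularized pessimism template of Xie et al. (2021).

**Theorem 4.2** (Separate reward and transition coverage). *For any logger and any $\pi$ with $\mathcal C_{\rm out}(\pi;\mu)\le C$ and $\bar{\mathcal C}(\pi;\mu)\le\bar C$, Algorithm 2 satisfies*

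$$\mathbb E[V^\pi-V^{\hat\pi}]\lesssim(\gamma+\sigma+\sqrt{Hd})\sqrt{C/n}+H\sqrt{d\bar C/n}.$$

*Proof idea.* Smoothly truncating $w_h$ at level $B$ violates the flow equations by $O(\bar C/B)$ over the entire horizon. The transition variances, weighted by the squared truncated ratios, sum to $O(H^2\bar C)$ plus a term that can be absorbed. A uniform deviation bound without logarithms completes the argument in Appendix B.

## 5 Lower Bounds and Minimax Rates

From here on, $m$ is an upper bound on $SA$, and $d=Hm$. Consider all instances with horizon $H$, $SA\le m$, noise $\mathcal N(0,\sigma^2)$, and $\mathcal C^\star_{\rm out}\le C$. Each of the four settings is assigned an exponent:

| | Markov loggers | all loggers |
|---|---|---|
| $(P,\rho)$ known | $\nu=1/2$ | $\nu=1/2$ |
| $(P,\rho)$ unknown | $\nu=1$ | $\nu=3/2$ |

Let $\mathfrak R$ be the minimax expected suboptimality. Let $\mathfrak Q_\delta$ be the infimum of those $\epsilon$ for which some learner has $\mathbb P(\mathrm{SubOpt}>\epsilon)\le\delta$ on every instance.

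**Theorem 5.1** (Minimax rates at every sample size). *Let $H\ge2$, $m\ge6$, $C\ge2$, $\sigma\ge0$ and $n\ge1$. In all four settings,*

$$\mathfrak R\asymp\min\Big\{H,\ (\gamma+H^\nu\sqrt d)\sqrt{C/n}\Big\}.$$

*In the three settings with $\nu\ne1$,*

$$\mathfrak Q_\delta\asymp\min\Big\{H,\ (\gamma+\sigma\sqrt t+H^\nu\sqrt{d+Ht})\sqrt{C/n}\Big\}.$$

*For known dynamics and all loggers, $m\ge4$ suffices.*

The last case contains the whole range of Theorem 5.1 in Anonymous (2027). Its non-clipping conditions imply $n\gtrsim\sigma^2m$, so that $\gamma\asymp\sigma\sqrt d$ and the two formulas agree.

**An intermediate regime.** If $\sigma^2m(C/H)^2\le n\le\sigma^2m$, the noise term equals $\sqrt{CH}\,(\sigma^2m/n)^{1/4}$. For example, with known dynamics, $C=2$, $\sigma=H$ and $n=d$, the risk has order $H^{3/4}$. Clipping the earlier formula would give order $H$.

**The memory mechanism.** The lower bound with $\nu=3/2$ holds even when the reward is known. On rare episodes, the logger deliberately enters a dangerous state in every round and escapes correctly. These episodes cover all rounds at the cost in $\mathcal C_{\rm out}$ of covering one. The learner meets the dangers one at a time, and each wrong escape loses order $H$. Appendix C gives the constructions.

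## 6 Discussion and Limitations

At fixed outcome coverage, logging memory leaves the minimax rate unchanged when the dynamics are known. When they are unknown, it multiplies the noise-free term by $\sqrt H$.

**Limitations.** As in Anonymous (2027), the class is indexed by horizon and dimension, we assume $C\ge2$, and the hard instances have two actions. We do not claim sharpness for fixed $S$ and large $A$. Three of the four hard families use a logger that depends on the instance, so those bounds do not cover a learner who is given $\mu$. For unknown dynamics and Markov loggers, we do not give a polynomial-time optimal algorithm or the sharp dependence on $\delta$.

## A Estimation and Weighted Flow Pessimism

Throughout this appendix, $p\ge2$. We use the fact that $\mathbb Ee^{X^2}\le e^a$ implies $\|X\|_{L^p}\lesssim\sqrt{a+p}$.

If $\xi$ has independent $\sigma$-subgaussian coordinates and $0\preceq\Pi\preceq I$, then

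$$\mathbb E\exp\big(\xi^\top\Pi\xi/(4\sigma^2)\big)\le e^{\operatorname{tr}\Pi/2}. \tag{2}$$

Indeed, following Hsu et al. (2012), take an independent standard Gaussian vector $G$. The left side equals $\mathbb E\exp(\langle\Pi^{1/2}G,\xi\rangle/(\sqrt2\sigma))$, which is at most $\mathbb Ee^{G^\top\Pi G/4}=\det(I-\Pi/2)^{-1/2}$. Now use $(1-x/2)^{-1}\le e^x$ on $[0,1]$.

**Lemma A.1** (Least squares on the box). $\big\|\,\|\Phi(\hat r-r)\|_2\big\|_{L^p}\lesssim\gamma+\sigma\sqrt p$.

*Proof.* Put $v=\hat r-r$. First-order optimality gives $\|\Phi v\|_2^2\le\langle\xi,\Phi v\rangle$, which settles the case $\sigma=0$.

For $\lambda>0$, let $\Pi=\Phi(\Phi^\top\Phi+\lambda I)^{-1}\Phi^\top$. Since $\|v\|_2^2\le d$,

$$\|\Phi v\|_2^2\le2\langle\xi,\Phi v\rangle-\|\Phi v\|_2^2-\lambda\|v\|_2^2+\lambda d\le\xi^\top\Pi\xi+\lambda d .$$

Also $\operatorname{tr}\Pi\le\min\{d,nH/\lambda\}$. Apply (2) conditionally on $\Phi$, once with $\lambda=\sigma^2$ and once with $\lambda=\sigma\sqrt{nH/d}$. ∎

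**Lemma A.2** (Sample representation of a covered occupancy). *If $\mathcal C_{\rm out}(\pi;\mu)\le C$, there is a random $\omega\in\mathbb R^n$ such that $z=d^\pi-\Phi^\top\omega$ satisfies*

$$\big\|\,\|\omega\|_2\big\|_{L^p}\lesssim\sqrt{C/n},\qquad\big\|\,\|z\|_1\big\|_{L^p}\lesssim H\sqrt{C(m+p)/n}.$$

*Proof.* We first recall Yurinskii's martingale argument. Let $X_i$ be independent vectors in a normed space, with $\|X_i\|\le b$ and $\sum_i\mathbb E\|X_i\|^2\le v$. For fixed $y$, put $W=\|y-\sum_iX_i\|$. Deleting $X_i$ changes $W$ by at most $\|X_i\|$. Hence the $i$-th Doob increment of $W$ is bounded by $2b$ and has conditional variance at most $\mathbb E\|X_i\|^2$. The martingale Bernstein inequality gives

$$\|W\|_{L^p}\lesssim\mathbb EW+\sqrt{vp}+bp. \tag{3}$$

Take a score with $\mathbb Eg^2\le C$. Set $T=\sqrt{nC/p}$ and $\omega_i=g(\tau_i)\mathbf 1\{|g(\tau_i)|\le T\}/n$. Applying (3) with $y=0$, $X_i=\omega_i^2$, $b=C/(np)$ and $v=bC/n$ proves the first bound.

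For the stage-$h$ block $z_h$, truncation contributes an $\ell_1$ bias of at most $C/T$. Independence and Cauchy–Schwarz then give

$$\mathbb E\|z_h\|_1\le C/T+\sqrt{mC/n}.$$

Apply (3) in $\ell_1$ with $y=d_h^\pi$, $X_i=\omega_i\phi_h(\tau_i)$, $b=T/n$ and $v=C/n$. This yields $\|\,\|z_h\|_1\|_{L^p}\lesssim\sqrt{C(m+p)/n}$. Sum over $h$. ∎

**Proof of Theorem 4.1.**

*Step 1: approximate flows.* Let $V_h\in[0,H]$ be the value functions of $\pi_x$. Summing the Bellman equations against $x$ gives

$$\langle x,r\rangle-V^{\pi_x}=\langle\bar x_1-\rho,V_1\rangle+\sum_{h<H}\langle\bar x_{h+1}-P_h^\top x_h,V_{h+1}\rangle .$$

Thus $\Lambda(x):=\langle x,r\rangle-HF(x)$ satisfies $\Lambda(x)\le V^{\pi_x}$ and $\Lambda(d^\pi)=V^\pi$. Write $\hat\Lambda(x)=\langle x,\hat r\rangle-H\hat F(x)$.

*Step 2: transition errors.* With unknown dynamics, define for $0\le h<H$

$$\zeta_h^2=\max_{f\in\{\pm1\}^S}\sum_{i=1}^n\big[(\hat P_h-P_h)f(s_{ih},a_{ih})\big]^2 .$$

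With known dynamics, set $\zeta_h=0$.

Condition on the stage-$h$ pairs, and let $N(s,a)$ be their counts. Under any logger, the next states are then independent draws from $P_h$. For fixed $f$, the variables $\sqrt{N(s,a)}\,(\hat P_h-P_h)f(s,a)$ are therefore independent and $1$-subgaussian. By (2), $\mathbb Ee^{\zeta_h^2/4}\le2^Se^{m/2}$, so $\|\zeta_h\|_{L^p}\lesssim\sqrt{m+p}$.

For any $(x,\omega)$, put $z=x-\Phi^\top\omega$. Duality and Cauchy–Schwarz give

$$\|(\hat P_h-P_h)^\top x_h\|_1\le\zeta_h\|\omega\|_2+2\|z_h\|_1,\qquad|\langle x,\hat r-r\rangle|\le\|\Phi(\hat r-r)\|_2\|\omega\|_2+\|z\|_1 .$$

Also $\|\hat\rho-\rho\|_1=\zeta_0/\sqrt n$. Set $Z=\|\Phi(\hat r-r)\|_2+H\sum_{h\ge1}\zeta_h$ and $Z_0=H\zeta_0/\sqrt n$. With known or unknown dynamics, all $(x,\omega)$ then satisfy

$$|\hat\Lambda(x)-\Lambda(x)|\le Z\|\omega\|_2+\kappa\|z\|_1+Z_0. \tag{4}$$

By Lemma A.1 and Minkowski's inequality, $\|Z\|_{L^p}\lesssim\Gamma_p$ and $\|Z_0\|_{L^p}\lesssim\Gamma_p/\sqrt n$.

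*Step 3: comparison.* Let $\mathrm{pen}^*(Z)=\sup_{y\ge0}\{Zy-\mathrm{pen}(y)\}$, and take $(\omega,z)$ from Lemma A.2. Compare the objective (1) at its maximizer and at $(d^\pi,\omega)$, applying (4) at both points. This gives

$$V^\pi-V^{\hat\pi}\le2\big[\mathrm{pen}^*(Z)+\mathrm{pen}(\|\omega\|_2)+\kappa\|z\|_1+Z_0\big].$$

In (a), $\mathrm{pen}^*(Z)=Z^2\sqrt{C/n}/(4\Gamma_2)$. Take expectations with $p=2$.

In (b), take $p=t$. Each of $Z$, $Z_0$, $\|\omega\|_2$ and $\|z\|_1$ exceeds $e^2$ times its $L^t$ norm with probability at most $\delta^2$. These events have total probability at most $4\delta^2\le\delta$. Outside them, a large enough $K_0$ makes $\mathrm{pen}^*(Z)=0$, and the other terms are $O(\Gamma_t\sqrt{C/n})$. ∎

## B Variance-Sensitive Policy Learning

**Proof roadmap.** Lemma B.1 replaces the empirical averages in $D$ by expectations. Lemma B.2 shows that any model which undervalues a truncated version of the target has large $D$. Lemma A.2 then handles the rewards.

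**Lemma B.1** (Uniform deviation without logarithms). *Let $\mathcal F$ consist of the functions $\lambda(s,a)[U(s')-b(s,a)]$ with $|\lambda|\le1$ and $0\le U,b\le1$. Let $\mathbb P_n$ be the empirical law of $n$ independent triples with common law $\mathbb P$. Then*

$$\mathbb E\sup_{f\in\mathcal F}\big\{|(\mathbb P_n-\mathbb P)(f-f^2)|-\mathbb Pf^2\big\}\lesssim m/n .$$

*Proof. Step 1: local entropy.* Fix the sample. With $\lambda,U,b$ unrestricted, the vectors of sample values form a cone in $\mathbb R^n$. We claim that, for $0<\epsilon\le1$, its intersection with the unit ball has an $\epsilon$-cover of log-size $O(m\log(2/\epsilon))$.

Group the coordinates into cells $c=(s,a)$. Let $T_cU$ be the vector of values $U(s_i')$ in cell $c$, minus its average. Put $v_c(U)=T_cU/\|T_cU\|_2$, with $0/0=0$. Each vector under consideration is the orthogonal sum of a cellwise constant vector of norm at most one and a vector $(y_cv_c(U))_c$ with $\|y\|_2\le1$. The constant part and $y$ each have an $\epsilon$-net of size at most $(3/\epsilon)^m$.

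Fix a net point $y\ne0$. Draw $c$ with probability proportional to $y_c^2$, draw a standard Gaussian vector $G$, and let $Q$ be the law of $T_c^\top G\in\mathbb R^S$. Write $\mathcal H_U=\{x:\langle x,U\rangle>0\}$.

A Gaussian hyperplane separates two unit vectors at angle $\vartheta$ with probability $\vartheta/\pi$, where $\pi=3.14\ldots$ (Goemans and Williamson, 1995). Their squared distance is at most $2\vartheta$. If exactly one of the two vectors is zero, the disagreement probability is $1/2$ and the squared distance is $1$. Consequently,

$$\sum_cy_c^2\|v_c(U)-v_c(U')\|_2^2\le7\,Q(\mathcal H_U\triangle\mathcal H_{U'}).$$

These halfspaces have VC dimension $S$. By Haussler (1995), they have an $\epsilon^2$-cover in $L^1(Q)$ of size at most $e(S+1)(2e/\epsilon^2)^S$. Combining the three covers and rescaling $\epsilon$ proves the claim.

*Step 2: localization.* We use the method of Bartlett et al. (2005). Let $\varrho\ge\varrho_0:=\sqrt{m/n}$. In this step, all suprema are over $f\in\mathcal F$ with $\mathbb Pf^2\le\varrho^2$. With Rademacher signs $\varepsilon_i$, put

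$$R=\Big\|\sup_f\Big|\frac1n\sum_i\varepsilon_if(s_i,a_i,s_i')\Big|\Big\|_{L^4},\qquad\hat\varrho^2=\sup_f\mathbb P_nf^2 .$$

Step 1 and Dudley's entropy bound, in its $L^4$ form, give $R\lesssim\varrho_0\|\hat\varrho\|_{L^4}$. If $\ell$ is $3$-Lipschitz on $[-1,1]$ and $\ell(0)=0$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$\big\|\sup_f|(\mathbb P_n-\mathbb P)\ell(f)|\big\|_{L^4}\le12R. \tag{5}$$

Taking $\ell(x)=x^2$ yields $R^2\lesssim\varrho_0^2(\varrho^2+R)$. Hence $R\lesssim\varrho_0\varrho$.

*Step 3: peeling.* Let $W_j$ be the supremum in (5) for $\ell(x)=x-x^2$ and $\varrho=2^j\varrho_0$. The supremum in the lemma is at most

$$W_0+\sum_{j\ge1}(W_j-4^{j-1}\varrho_0^2)_+ .$$

We have $\|W_j\|_{L^4}\lesssim2^j\varrho_0^2$ and $(W-a)_+\le W^4/a^3$. The $j$-th term therefore has expectation $O(4^{-j}\varrho_0^2)$, and the series sums to $O(m/n)$. ∎

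Let $\eta$ be the sum of the suprema in Lemma B.1 over the stages $0,\dots,H-1$. Then $\mathbb E\eta\lesssim d/n$. The test functions built from the true dynamics are centered, so $D(P)\le\eta$. For any $P'$ and any admissible tests $f_h$ built from it,

$$\sum_h(\mathbb E_\mu f_h-2\mathbb E_\mu f_h^2)\le D(P')+\eta. \tag{6}$$

**Lemma B.2** (A truncated comparator). *If $\bar{\mathcal C}(\pi;\mu)\le\bar C$, there is a Markov policy $\tilde\pi$ such that, for all $P'$ and all $r'\in[0,1]^d$,*

$$\langle d^\pi,r'\rangle-V^{\tilde\pi}(P',r')\le16HB\,(D(P')+\eta)+7H\bar C/B .$$

*Proof.* Expectations are over one logged trajectory in the true MDP.

*Step 1: smooth functions of the ratio.* Put $w_0=1$. The flow equations give

$$\mathbb E[w_{h-1}\mid s_h]=\bar w_h=\mathbb E[w_h\mid s_h].$$

Therefore

$$\mathbb Ew_h^2-\mathbb Ew_{h-1}^2=\mathbb E(w_h-\bar w_h)^2-\mathbb E(w_{h-1}-\bar w_h)^2 .$$

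Summing shows that $\mathbb Ew_h^2\le\bar C$ for every $h$. Since $\mathbb Ew_H^2\ge1$, it also shows that $\sum_h\mathbb E(w_{h-1}-\bar w_h)^2\le\bar C$. Taylor expansion at $\bar w_h$ now gives, for any twice differentiable $\varphi$ on $[0,\infty)$,

$$\sum_{h=1}^H\mathbb E\,\big|\mathbb E[\varphi(w_{h-1})-\varphi(w_h)\mid s_h]\big|\le\|\varphi''\|_\infty\,\bar C. \tag{7}$$

Take $\psi(w)=Bw/(B+w)$. This function is $1$-Lipschitz and satisfies

$$0\le\psi\le B,\qquad0\le w-\psi(w)\le w^2/B,\qquad|\psi''|\le2/B,\qquad|(\psi^2)''|\le4 .$$

Set $u_h=\psi(w_h)$ and $\bar u_h=\mathbb E[u_h\mid s_h]$. Define $\tilde\pi_h(a\mid s)\propto d_h^\mu(s,a)u_h(s,a)$, arbitrarily where all these weights vanish.

*Step 2: value error.* Let $V_h$ be the value functions of $\tilde\pi$ in the model $(P',r')$. Put $b_h=P_h'V_{h+1}(s_h,a_h)$ for $h<H$, and $b_H=0$. In particular, $b_0=V^{\tilde\pi}(P',r')$. For $h\ge1$, the Bellman equation reads

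$$\mathbb E[u_h(r_h'+b_h)\mid s_h]=\bar u_hV_h. \tag{8}$$

For $0\le h<H$, let $\epsilon_h=V_{h+1}(s_{h+1})-b_h$ and $e_h=\mathbb E[\epsilon_h\mid s_h,a_h]$. Define

$$\mathcal E=\sum_{h=0}^{H-1}\mathbb E[u_h|e_h|],\qquad\mathcal V=\sum_{h=0}^{H-1}\mathbb E[u_h^2\epsilon_h^2].$$

By (8),

$$\sum_{h=1}^H\mathbb E[u_hr_h']-u_0b_0=\sum_{h=0}^{H-1}\mathbb E[u_he_h]-\sum_{h=1}^H\mathbb E[(u_{h-1}-u_h)V_h].$$

By (7), the right side is at most $\mathcal E+2H\bar C/B$. Since $u_0\le1$, $b_0\ge0$ and $\mathbb E(w_h-u_h)\le\bar C/B$, we obtain

$$\langle d^\pi,r'\rangle-b_0\le\mathcal E+3H\bar C/B. \tag{9}$$

*Step 3: weighted total variance.* We adapt the total-variance argument of Azar et al. (2013) to squared ratio weights. An unweighted version with a residual term appears in Xi and Xie (2026).

The identity $\epsilon_h^2=V_{h+1}^2-b_h^2-2b_h\epsilon_h$ gives

$$\mathcal V\le\sum_{h=1}^H\mathbb E[u_{h-1}^2V_h^2-u_h^2b_h^2]+2HB\mathcal E .$$

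By Jensen's inequality and (8),

$$\mathbb E[u_h^2b_h^2\mid s_h]\ge\bar u_h^2(V_h-1)_+^2\ge\bar u_h^2(V_h^2-2H).$$

The $h$-th summand is therefore at most

$$\mathbb E[(u_{h-1}^2-u_h^2)V_h^2]+H^2\,\mathbb E\operatorname{Var}(u_h\mid s_h)+2H\,\mathbb E\bar u_h^2 .$$

The first terms sum to at most $4H^2\bar C$, by (7) with $\varphi=\psi^2$. The second terms sum to at most $H^2\bar C$, because $\psi$ is $1$-Lipschitz. The third terms sum to at most $2H^2\bar C$. Hence

$$\mathcal V\le7H^2\bar C+2HB\mathcal E .$$

*Step 4: testing.* Use (6) with $\lambda=\operatorname{sign}(e_h)u_h/(8B)$ and $U=V_{h+1}/H$ at stage $h$. This gives

$$D(P')+\eta\ge\frac{\mathcal E}{8BH}-\frac{\mathcal V}{32B^2H^2}\ge\frac{\mathcal E}{16BH}-\frac{7\bar C}{32B^2}.$$

Substitute the resulting bound on $\mathcal E$ into (9). ∎

**Proof of Theorem 4.2.** Put $W=\|\Phi(r-\hat r)\|_2$. Evaluating the minimum in $J(\hat\pi)$ at the true model gives

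$$V^{\hat\pi}\ge J(\hat\pi)-16HB\eta-\beta W^2 .$$

Take $(\omega,z)$ from Lemma A.2 with $p=2$. For every $r'\in[0,1]^d$,

$$\langle d^\pi,r-r'\rangle\le\|\omega\|_2^2/(2\beta)+\beta W^2+\beta\|\Phi(r'-\hat r)\|_2^2+\|z\|_1 .$$

This inequality and Lemma B.2 bound $J(\tilde\pi)$ from below. Since $J(\hat\pi)\ge J(\tilde\pi)$,

$$V^\pi-V^{\hat\pi}\le\|\omega\|_2^2/(2\beta)+2\beta W^2+\|z\|_1+32HB\eta+7H\bar C/B .$$

Take expectations, using Lemmas A.1 and A.2 and $\mathbb E\eta\lesssim d/n$. ∎

## C Minimax Lower Bounds

All constructions have actions $\{+,-\}$. Put $M=\max\{1,\lfloor(m-2)/4\rfloor\}$, so that $M\asymp m$. When $m\ge6$, at least $2M+1\ge M+2$ states are available. Unspecified transitions keep the state, and unspecified rewards are zero. In this appendix, $p$ and $q$ are probabilities.

### C.1 Testing reduction

Each family is indexed by a sign vector $\theta$. A policy determines a distribution $\pi_i$ on $\{+,-\}$ for each coordinate $i$. Let $X_\theta(\pi)$ be the average of $\pi_i(-\theta_i)$ over $i$. We say that the family has *gap* $G$ if $\mathrm{SubOpt}_\theta\ge GX_\theta$ for all $\theta$ and all policies. Write $\mathbb P_\theta$ for the law of the data.

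**Lemma C.1.** *Consider a family with gap $G$.*

*(i) If laws whose indices differ in one sign have total variation at most $1/2$, then $\mathfrak R\ge G/4$ and $\mathfrak Q_\delta\ge G/8$.*

*(ii) If $1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{-\theta})\ge e^{-t/2}/2$ for some $\theta$, then $\mathfrak Q_\delta\ge G/2$.*

*Proof.* For (i), pair the vertices along each coordinate, as in Assouad's lemma. The two error probabilities in each pair sum to at least $1/2$, so some $\theta$ has $\mathbb E_\theta X_\theta\ge1/4$. Since $X_\theta\le1$, this gives $\mathbb P_\theta(X_\theta\ge1/8)\ge1/7>\delta$.

For (ii), the identity $X_\theta+X_{-\theta}=1$ gives

$$\mathbb P_\theta(X_\theta\ge\tfrac12)+\mathbb P_{-\theta}(X_{-\theta}\ge\tfrac12)\ge\sqrt\delta/2>2\delta .\qquad∎$$

We treat both parts together through a parameter $N$, with $N=M$ for (i) and $N=t$ for (ii).

We also use the following **exposure principle**. If two episode laws can be coupled to disagree with probability at most $\varepsilon$, the data laws satisfy $1-\mathrm{TV}\ge(1-\varepsilon)^n$. Suppose the disagreement probability is at most $p/M$ for neighboring indices and at most $p$ for opposite indices. Then the choice

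$$p=\min\{1/8,\ N/(4n)\} \tag{10}$$

meets the corresponding hypothesis of Lemma C.1.

### C.2 Outcome noise

**Proposition C.2.** *With known dynamics and Markov loggers, $\mathfrak R,\mathfrak Q_\delta\gtrsim\min\{H,\gamma\sqrt{C/n}\}$ and $\mathfrak Q_\delta\gtrsim\min\{H,\sigma\sqrt{Ct/n}\}$.*

*Proof.* Assume $\sigma>0$. Fix an integer $1\le k\le H-1$, and place $k$ consecutive blocks of length $L=\lfloor(H-1)/k\rfloor$ starting at step 2. Note that $kL\ge H/4$.

The states are the initial state $o$ and the pairs $(j,b)\in[M]\times\{+,-\}$. To *enter* means to move from $o$ to $(j,+)$ with $j$ uniform. Entry is possible only at step 1, where action $+$ enters with probability $q$.

After entry, $j$ is fixed. The bit $b$ stores the first action of the current block and resets to $+$ when the block ends. Each step of block $l$ pays $\Delta\le1$ if that first action equals $\theta_{lj}$.

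The logger plays $+$ with probability $p_+$ at step 1 and acts uniformly afterward. Let $p$ be its probability of entering. The remaining parameters are as follows.

| case | $q$ | action $-$ at step 1 | reward at $o$ after step 1 | $p_+$ |
|---|---|---|---|---|
| $C\ge k+1$ | $1$ | never enters | $0$ | $(k+1)/C$ |
| $C<k+1$ | $\sqrt{C/(12k)}$ | always enters | $1$ | $2/3$ |

In both cases, an optimal policy plays $+$ at step 1, plays $\theta_{lj}$ at block starts after entry, and acts uniformly elsewhere. By Proposition 3.1, its coefficient is $1/p_++kq^2/p$. This equals $C$ in the first case. In the second case $p\ge1/3$, so it is at most $3/2+C/4\le C$. In both cases, $q^2/p\ge C/(12k)$.

Let $\pi_{lj}$ be the action distribution at the start of block $l$ in state $(j,+)$. Action $+$ is best at step 1 for every continuation, so the gap is $G=qkL\Delta$.

The trajectory law does not depend on $\theta$. Flipping $\theta_{lj}$ shifts the outcome mean by $\pm L\Delta$ on an event of probability $p/M$. Choose

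$$\Delta=\min\{1,\ (\sigma/L)\sqrt{N/(np)}\}.$$

For $N=M$, neighboring data laws have KL divergence at most $1/2$, and Pinsker's inequality gives (i). For $N=t$ and $k=1$, opposite laws have divergence at most $t/2$, and the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$ gives (ii). Moreover,

$$G\gtrsim\min\{H,\ H\sqrt{C/k},\ \sigma\sqrt{kNC/n}\}.$$

Taking $N=t$ and $k=1$ proves the second claim.

For the first claim, take $N=M$ and put $k^*=(H/\sigma)\sqrt{n/m}$. If $k^*<1$, then $k=1$ gives $G\gtrsim H$. Otherwise take $k=\min\{H-1,\lfloor k^*\rfloor\}$. Then $H\sqrt{C/k}\ge\sigma\sqrt{kmC/n}$, and

$$\sigma\sqrt{km}\asymp\sigma\sqrt{m\min\{H,k^*\}}=\gamma .\qquad∎$$

**Remark C.3** (Two states). For $m\in\{4,5\}$ and general loggers, delete the bit $b$. At every step of block $l$, pay $\Delta\mathbf 1\{a=\theta_{lj}\}$. Let the logger and the target repeat their first action throughout each block. Under both policies, the new features are the same linear image of the old ones, so the score remains valid. Define $\pi_{lj}$ as the average action distribution over the block. The gap and the divergences are unchanged.

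### C.3 Missing exposure

**Proposition C.4.** *With known dynamics and Markov loggers, $\mathfrak R\gtrsim\min\{H,H\sqrt{mC/n}\}$ and $\mathfrak Q_\delta\gtrsim\min\{H,H\sqrt{(m+t)C/n}\}$.*

*Proof.* We use a Markov variant of the exposure construction in Anonymous (2027). Take $p$ from (10) and $q=\min\{1,\sqrt{(C-1)p}\}$, so that $q\ge p$.

The episode starts at a uniform $j\in[M]$ with probability $q$, and otherwise at a sink with zero reward. At step 1, action $-$ leads to the sink. From step 2 onward, state $j$ pays $\mathbf 1\{a=\theta_j\}$.

At step 1 in state $j$, the logger plays $+$ with probability $p/q$. Elsewhere it agrees with an optimal policy. Proposition 3.1 gives $\mathcal C^\star_{\rm out}\le1+q^2/p\le C$.

Let $\pi_j$ be the average action distribution at $j$ over steps $2,\dots,H$. The gap is $q(H-1)\gtrsim\min\{H,H\sqrt{NC/n}\}$. An episode depends on $\theta_j$ only if it is at $j$ at step 2, which has probability $p/M$. Apply the exposure principle. ∎

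### C.4 Unknown dynamics

**Proposition C.5.** *Suppose the dynamics are unknown.*

*(a) With Markov loggers, $\mathfrak R\gtrsim\min\{H,H\sqrt{dC/n}\}$.*

*(b) With all loggers, $\mathfrak R\gtrsim\min\{H,H^2\sqrt{mC/n}\}$ and $\mathfrak Q_\delta\gtrsim\min\{H,H^2\sqrt{(m+t)C/n}\}$.*

*Proof.* For $H<8$, use Proposition C.4. Otherwise let $k=\lfloor(H-2)/6\rfloor$, so that $k\asymp H$, and fix $0<\alpha\le1/k$. The MDP adapts the absorbing-failure construction of Rajaraman et al. (2020).

*The MDP.* The states are $o$, an absorbing sink $\bot$, and $j\in[M]$. Every state except $\bot$ pays $1$. The episode starts at $o$ with probability $q$, and otherwise at $\bot$. At step 1, action $-$ leads to $\bot$. Round $l\in[k]$ has three steps:

1. At step $3l-1$ in state $o$, action $+$ moves to a uniform $j$ with probability $\alpha$. Action $-$ does so with probability one.
2. At step $3l$ in state $j$, action $+$ stays and action $-$ leads to $\bot$.
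3. At step $3l+1$ in state $j$, action $\theta_{lj}$ returns to $o$. The other action leads to $\bot$.

Let $\pi^\star$ play $\theta_{lj}$ in item 3 and $+$ everywhere else. It never falls into $\bot$, so it is optimal.

Let $\pi_{lj}$ be a policy's action distribution in item 3. Given that it is at $o$ when round $l$ starts, the policy falls during that round with probability at least $(\alpha/M)\sum_j\pi_{lj}(-\theta_{lj})$. From the initial state $o$, it therefore falls with probability at least $1-e^{-k\alpha X_\theta}\ge k\alpha X_\theta/2$. A fall loses at least $H-3k-1\ge H/2$. Thus the gap is

$$G=qHk\alpha/4 .$$

*Part (a).* Set $\alpha=1/k$, $p=\min\{1,kM/(2n)\}$ and $q=\min\{1,\sqrt{(C-1)p}\}$. At step 1 in state $o$, the logger plays $+$ with probability $p/q$. Elsewhere it follows $\pi^\star$. Proposition 3.1 gives $\mathcal C^\star_{\rm out}\le1+q^2/p\le C$.

An episode depends on $\theta_{lj}$ with probability $p\alpha/M\le1/(2n)$. Lemma C.1(i) therefore applies, with $G=qH/4\gtrsim\min\{H,H\sqrt{dC/n}\}$.

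*Part (b).* Set $q=1$, take $p$ from (10), and let

$$\alpha=\min\{1/(20k),\ \sqrt{Cp}/2\}.$$

The logger draws one of two modes at the start of each episode.

- With probability $p$, it *demonstrates*: it plays $-,+,\theta_{lj}$ in every round.
- Otherwise it is *cautious*: it plays $-$ with probability $\alpha$ in item 1, and always plays $-$ in item 2.

All its other actions are $+$. Conditioning the mode on the observed history turns this mixture into a valid history-dependent logger.

We now construct a score. Let $\mathbf e(h,s,a)$ denote a coordinate vector, and let $\phi_0$ be the feature of the trajectory that stays at $o$ and always plays $+$. Define

$$y_l=\frac1M\sum_j\big[\mathbf e(3l,j,+)+\mathbf e(3l+1,j,\theta_{lj})\big]-\mathbf e(3l,o,+)-\mathbf e(3l+1,o,+),$$

$$z_l=\mathbf e(3l-1,o,-)-\mathbf e(3l-1,o,+).$$

Then $d^{\pi^\star}=\phi_0+\alpha\sum_ly_l$.

Let $E_*$ be the event of a demonstration, and $E_0$ the event of a cautious episode that never leaves $o$. Let $E_l^\pm$ be the event of a cautious episode that leaves $o$ in round $l$ by action $\pm$. These events are disjoint, and

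$$\mathbb E[\phi\mid E_0]=\phi_0,\qquad\mathbb E[\phi\mid E_*]=\phi_0+\sum_l(y_l+z_l),\qquad\mathbb E[\phi\mid E_l^+]-\mathbb E[\phi\mid E_l^-]=-z_l .$$

Consequently, a score for $\pi^\star$ is

$$g=(1-\alpha)\frac{\mathbf 1_{E_0}}{\mathbb P(E_0)}+\alpha\frac{\mathbf 1_{E_*}}{p}+\alpha\sum_{l=1}^k\left(\frac{\mathbf 1_{E_l^+}}{\mathbb P(E_l^+)}-\frac{\mathbf 1_{E_l^-}}{\mathbb P(E_l^-)}\right).$$

A cautious episode stays at $o$ through a given round with probability $(1-\alpha)^2$. With $c=(1-p)(1-2k\alpha)\ge63/80$, we therefore have $\mathbb P(E_0)\ge c$ and $\mathbb P(E_l^\pm)\ge c\alpha$. It follows that

$$\mathcal C^\star_{\rm out}\le\mathbb Eg^2\le\frac{1+2k\alpha}{c}+\frac{\alpha^2}{p}\le\frac32+\frac C4\le C .$$

An episode depends on $\theta_{lj}$ only if it is a demonstration that passes through $j$ in round $l$. This has probability $p/M$, and cautious episodes do not depend on $\theta$ at all. The exposure principle applies, with

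$$G=Hk\alpha/4\gtrsim\min\{H,\ H^2\sqrt{NC/n}\}.\qquad∎$$

### C.5 Proof of Theorem 5.1

*Upper bounds.* The bounds of Section 4 increase with $m$, so they hold throughout the class. For $\nu\in\{1/2,3/2\}$, apply Theorem 4.1 and note that $\kappa H\sqrt{m+x}\asymp H^\nu\sqrt{d+Hx}$ for $x\in\{2,t\}$. For $\nu=1$, apply Theorem 4.2 with $\bar C=C$, as Proposition 3.1 permits. In every case, suboptimality is at most $H$.

The extra term $\sigma$ in the expectation bounds is absorbed if $\sigma\le\gamma$. If $\sigma>\gamma$, then $\sigma^2>nHd$ and $\gamma\sqrt{C/n}\ge H$, so the trivial bound suffices.

*Lower bounds.* Propositions C.2 and C.4 hold in all four settings, because hiding the dynamics or admitting more loggers cannot reduce the risk. Proposition C.5 supplies the larger terms for unknown dynamics. Remark C.3 and Proposition C.4 cover $m\in\{4,5\}$ for known dynamics and all loggers. In each setting, the maximum of the applicable lower bounds is within a universal constant of the stated rate. ∎
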